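# Jensen and Tangent Bounds on the Variational Gap Are Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a concave function $f$, Struski et al. (2023) enclose $f(\mathbb EX)$ between Jensen's lower bound and a tangent upper bound, both taken at a sample mean. We determine how far this interval can be shortened with $n$ samples of a $d$-dimensional random vector. For functions with Lipschitz gradient, its two ends have normalized gaps $1/n$ and $1/(n-1)$. We prove that whenever $d/n\to\infty$, even with $n$ fixed, these exact constants are optimal among all bounds that depend linearly on $f$. No restriction is placed on variance or computation. For all $n$ and $d$, the optimal gap has order $\min\{1/n,\,d/n^2\}$. One construction attains this order without knowing the distribution or its scale, and even statistics tailored to $f$ cannot beat it in the worst case.

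## 1 INTRODUCTION

Variational inference and stochastic optimization often call for the value $f(\mathbb EX)$ of a concave function at a mean. Mini-batch methods, however, can only average statistics of a few samples. The simplest statistic, $f(X)$, falls short by
$$\text{variational gap}=f(\mathbb EX)-\mathbb Ef(X).$$
Struski et al. (2023) complement it with an upper bound that is also *additive*, i.e., the expected value of a statistic. They tighten both bounds with the mean $\overline X_k$ of $k$ independent copies of $X$. Their argument applies unchanged to vectors, and with a budget of $n$ samples it gives
$$\mathbb Ef(\overline X_n)\le f(\mathbb EX)\le \mathbb E\big[f(\overline X_{n-1})+\langle\nabla f(\overline X_{n-1}),X_n-\overline X_{n-1}\rangle\big].\tag{1}$$

The appeal of (1) is that one formula serves every concave function. Yet it looks wasteful. For $Q(y)=-|y|^2/2$ and unit variance, its ends miss by $\frac1{2n}$ and $\frac1{2(n-1)}$, although $Q(\mathbb EX)$ has an unbiased two-sample estimator. We ask how much of this loss is the price of generality. Table 1 gives the answer.

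**Table 1:** Worst-case gap of $n$-sample bounds linear in $f$, normalized as in (2).

| | Lower end | Upper end |
|---|---|---|
| Interval (1), any $d$ | $1/n$ | $1/(n-1)$ |
| Best possible, $d/n\to\infty$ | $(1-o(1))/n$ | $(1-o(1))/(n-1)$ |
| Best possible, $d\le n$ | $\Theta(d/n^2)$ | $\Theta(d/n^2)$ |

The paper makes three contributions:

- we prove that neither end of (1) can be improved by any constant factor when $d\gg n$ (Theorems 2 and 3);
- we construct a substitute for the sample mean with which $n$ samples do the work of order $n^2/d$ samples (Theorem 4);
- we show that this order cannot be improved, even by statistics that depend nonlinearly on $f$ (Theorem 5).

## 2 RELATED WORK

The lower end of (1) is the importance-weighted bound of Burda et al. (2015). The upper end rests on a reverse Jensen inequality (Dragomir and Goh, 1996). The same pair brackets optimal values in stochastic programming (Mak et al., 1999).

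Later refinements use more than concavity or give up the guarantee. Mazur et al. (2025) assume that a higher derivative of $f$ has a fixed sign, and Ivanov et al. (2026) treat the logarithm. The jackknife estimators of Nowozin (2018) are no longer bounds. Unbiased estimators such as that of Luo et al. (2020) need an unbounded number of samples. None of these works determines the best possible gap.

The link between bias and polynomial approximation is standard in functional estimation (Jiao et al., 2015; Wu and Yang, 2016). Theorem 5 combines it with classical dimension counting; compare Newman and Shapiro (1964). Koltchinskii and Zhilova (2021) study the mean squared error for smooth functionals in high dimension. Lower bounds on that error do not restrict the gap of a statistic with large variance.

The order $\min\{1/n,d/n^2\}$ also appears, up to logarithms, as the squared error of quantum mean estimation (Cornelissen et al., 2022; Tang, 2025). Output probabilities of quantum algorithms are polynomials (Beals et al., 2001), and this suggested Theorem 4. Its proof borrows Fourier readout and truncation at a quantile from Cornelissen et al., the Cayley transform from Kothari and O'Donnell (2023), and an analogue of amplitude estimation (Brassard et al., 2002). Jensen's inequality, however, needs an exact mean, and we need a variance bound without logarithms or a known scale. We therefore give a direct proof, which uses no quantum computation.

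## 3 THEORETICAL STUDY

The first subsection states the main theorem. The next two prove optimality in high dimension, first up to one sample and then exactly. The fourth gives the improvement in low dimension, and the last gives the matching lower bound.

### 3.1 Optimal Variational Gap

Throughout, $n\ge2$ and $X$ is a random vector in $\mathbb R^d$ with $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2<\infty$. Let $\mathcal F$ be the space of functions on $\mathbb R^d$ whose gradient has a finite Lipschitz constant $L(f)$. The letter $C$ denotes absolute constants that may change from line to line.

A *statistic* is a measurable function of $n$ independent copies of $X$ that is integrable for every such $X$. We take statistics to be symmetric, since symmetrization preserves expectations.

An *upper rule* (sign $+$) or *lower rule* (sign $-$) with *constant* $\gamma$ is a linear map $f\mapsto T_f$ from $\mathcal F$ to statistics such that
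$$0\le\pm\big(\mathbb ET_f-f(\mathbb EX)\big)\le\frac\gamma2L(f)\operatorname{Var}X\tag{2}$$
for every concave $f\in\mathcal F$ and every $X$. Let $\Gamma^\pm(n,d)$ be the infimum of the attainable constants.

A concave $f$ lies below its tangent plane at $y$, and at a point $z$ the difference is at most $L(f)|z-y|^2/2$. Hence (1) gives
$$\Gamma^-(n,d)\le\frac1n,\qquad\Gamma^+(n,d)\le\frac1{n-1}.\tag{3}$$
In particular, we only need to consider rules with $\gamma\le1$.

**Theorem 1.** *(a) Along every sequence with $d/n\to\infty$, including those with $n$ fixed,*
$$n\,\Gamma^-(n,d)\to1,\qquad(n-1)\,\Gamma^+(n,d)\to1.$$
*(b) For all $n\ge2$ and $d\ge1$,*
$$\frac1{1152}\min\Big\{\frac1n,\frac d{n^2}\Big\}\le\Gamma^\pm(n,d)\le C\min\Big\{\frac1n,\frac d{n^2}\Big\}.$$

The proof of (a) applies the rule only to $C^\infty$ functions, so it also covers rules that use higher derivatives.

### 3.2 Hiding a Perturbation from the Sample

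Let $\|T\|$ be the smallest number such that
$$|T_b(x)|\le\|T\|\big(\|b\|_\infty+L(b)\operatorname{diam}(x)^2\big)$$
for all bounded $b\in\mathcal F$ and all samples $x=(x_1,\dots,x_n)$. Although (2) constrains only expectations, it bounds this norm independently of $d$.

**Lemma 1.** *Every rule with $\gamma\le1$ satisfies $\|T\|\le(2e)^n$.*

*Proof.* Write $b=(b+L(b)Q)-L(b)Q$. Both functions are concave, and by (2) their gaps lie in $[0,L(b)\operatorname{Var}X]$. Therefore
$$|\mathbb ET_b|\le\|b\|_\infty+L(b)\operatorname{Var}X.$$
Let $\mathbb E_S$ refer to $X=x_i$ with $i$ uniform on $S$, so that $\operatorname{Var}X\le\operatorname{diam}(x)^2$. Inclusion–exclusion gives the polarization identity
$$n!\,T_b(x)=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}|S|^n\,\mathbb E_ST_b.$$
It remains to use $2^nn^n/n!\le(2e)^n$. ∎

We will use random functions $b\in C_c^\infty$ with a deterministic bound on the $C^2$ norm. Suppose that a $\sigma$-field $\mathcal G$ determines $x$, and that $\mathbb E[\,|b(y)|+|\partial_h^2b(y)|\mid\mathcal G\,]\le\eta$ for all $y$ and all unit vectors $h$. Then
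$$|\mathbb ET_b(x)|\le\eta\,\|T\|\,\big(1+\mathbb E\operatorname{diam}(x)^2\big).\tag{4}$$
Indeed, $b\mapsto T_b(x)$ is a bounded linear functional on the $C^2$-closure of $C_c^\infty$, so it commutes with the conditional Bochner expectation.

**Lemma 2.** *Let $(P,b)$ be a random pair, where the law $P$ has mean $a$ and variance at most $1$, $\pm\nabla^2b\preceq I$, and $b(a)\ge\theta$ for a constant $\theta$. Let $x$ be an $n$-sample from $P$. Then every rule of sign $\pm$ with $\gamma\le1$ satisfies*
$$\gamma/2\ge\theta-\mathbb ET_b(x).$$

*Proof.* Fix $(P,b)$. The function $Q\pm b$ is concave, so linearity and the left inequality in (2) give
$$\pm\big(\mathbb E_PT_Q-Q(a)\big)\ge b(a)-\mathbb E_PT_b.$$
The left side is at most $\gamma/2$. Now average over $(P,b)$. ∎

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every upper or lower rule with $\gamma\le1$ satisfies*
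$$n\gamma\ge(1-\varepsilon)^2-C_\varepsilon n^2\|T\|e^{-\varepsilon^2d/4}.$$

*Proof.* Take $\rho<1$ close to $1$. Mollify $\frac12(\rho-|t|)_+^2$ for the sign $+$, and $\frac12(\rho^2-t^2)_+$ for the sign $-$. This gives an even smooth function $\beta_\pm$, supported in $(-1,1)$, with $\beta_\pm(0)\ge(1-\varepsilon)/2$ and $\pm\beta_\pm''\le1$. Put
$$b(y)=r^2\beta_\pm(|y-a|/r),\tag{5}$$
where $r^2=(1-\varepsilon)/n$. The Hessian of $b$ has eigenvalues of the form $\beta_\pm''(t)$ and $\beta_\pm'(t)/t$, and the latter is an average of $\beta_\pm''$. Hence $\pm\nabla^2b\preceq I$ and $\|b\|_\infty+L(b)\le C_\varepsilon$.

Draw $a\sim\mathcal N(0,M^2I)$ and let $P=\mathcal N(a,I/d)$. Given the sample, $a$ is Gaussian with covariance $I/(nd+M^{-2})$. Among balls of radius $r$, the one centered at the posterior mean has the largest probability (Anderson, 1955). That probability is
$$p_M=\Pr\big(\chi_d^2\le r^2(nd+M^{-2})\big).$$
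Since $b$ vanishes near $y$ unless $|y-a|\le r$, inequality (4) holds with $\eta=C_\varepsilon p_M$. Moreover, $\mathbb E\operatorname{diam}(x)^2\le4n$, and Chernoff's bound gives $\lim_{M\to\infty}p_M\le e^{-\varepsilon^2d/4}$. Apply Lemma 2 with $\theta=(1-\varepsilon)^2/(2n)$. ∎

*Remark 1.* By Theorem 2, a rule that beats $1/n$ by a fixed factor has norm at least $ce^{cd}/n^2$, with $c>0$ depending on the factor. Lemma 1 excludes this when $d/n\to\infty$. This proves Theorem 1(a) for $\Gamma^-$, and also for $\Gamma^+$ when $n\to\infty$. For fixed $n$ it leaves the difference between $1/n$ and $1/(n-1)$, which is a factor of two at $n=2$. We close it next with discrete laws.

### 3.3 Exact Constant for the Tangent Bound

For $N>n$, let $H=\{z\in\mathbb R^N:\sum_iz_i=1\}$ and $u=(1/N,\dots,1/N)$. Let $\Sigma\subset H$ consist of the points with at most $n$ nonzero coordinates. If $X$ is uniform on the basis vectors $e_1,\dots,e_N$, then $\mathbb EX=u$, and $\Sigma$ contains the affine hull of every $n$-sample.

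The squared distance from $u$ to $\Sigma$ is only $1/n-1/N$. To reach $1/(n-1)$, we use a perturbation that vanishes on $\Sigma$ but has a nonzero slope across it.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, there is $b_0\in C_c^\infty(H)$ with*
$$\nabla^2b_0\preceq I,\qquad b_0|_\Sigma=0,\qquad b_0(u)\ge\frac{1-\varepsilon}{2(n-1)}.$$

*Proof.* Fix $\frac{1-\varepsilon}{n-1}<\alpha<\alpha'<\alpha''<\frac1{n-1}$. Choose a smooth $\omega$ with $(\alpha-s)_+\le\omega(s)\le(\alpha'-s)_+$. Choose also a smooth $\tilde\omega\ge0$ that equals $1$ for $s\le\alpha'$ and $0$ for $s\ge\alpha''$.

For an $n$-element set $A$, let $H_A\subset H$ be the set of points supported on $A$, and put $s_A(z)=\sum_{i\notin A}z_i$. A point of $H$ with fewer than $n$ nonzero coordinates has squared norm at least $1/(n-1)$. Hence the compact set $\{y\in H_A:|y|^2\le\alpha''\}$ misses every other $H_B$. Let $\chi_A\in C_c^\infty(H)$ equal $1$ near this set and vanish near every other $H_B$. Define
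$$\psi(z)=|z|^2-\sum_A\chi_A(z)\Big(\omega(|z|^2)s_A(z)-K\tilde\omega(|z|^2)\sum_{i\notin A}z_i^2\Big).$$
Then $\psi(z)=|z|^2$ on $\Sigma$ and outside a compact set.

At $y\in H_A$ we have
$$\partial_h^2\psi(y)=2|h|^2-4\omega'(|y|^2)\langle y,h\rangle s_A(h)+2K\tilde\omega(|y|^2)\sum_{i\notin A}h_i^2.$$
Wherever $\omega'(|y|^2)\ne0$, we have $|y|\le1$ and $\tilde\omega(|y|^2)=1$. Also, $s_A(h)^2\le N\sum_{i\notin A}h_i^2$. Thus the Hessian is positive definite on $\Sigma$ for large $K$.

With $\lambda=\omega(|y|^2)$, the tangent plane $\ell_y$ of $\psi$ at $y\in H_A$ satisfies
$$|z|^2-\ell_y(z)=|z-y|^2+\lambda s_A(z).\tag{6}$$
We claim that (6) is positive for every $z\in H_B$ with $z\ne y$. This is clear if $\lambda=0$ or $B=A$. Otherwise, let $m=\min_{i\in A}y_i$. The other $n-1$ coordinates in $A$ sum to $1-m$, so $|y|^2\ge(1-2m)/(n-1)$. Hence
$$0<\lambda<\frac1{n-1}-|y|^2\le\frac{2m}{n-1},$$
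and in particular $0<\lambda<2m$. With $j=|A\setminus B|=|B\setminus A|\ge1$, expression (6) is at least
$$jm^2+\sum_{i\in B\setminus A}(z_i^2+\lambda z_i)\ge j\big(m^2-\lambda^2/4\big)>0.$$

At $z=u$, expression (6) equals
$$|y|^2-\frac1N+\lambda\Big(1-\frac nN\Big)\ge\alpha-\frac{n+1}N.$$
Lemma 3 in the Appendix now gives a smooth convex function $\phi$ that equals $|z|^2$ on $\Sigma$ and outside a compact set, and satisfies $|u|^2-\phi(u)\ge\alpha-(n+2)/N$. Take $b_0(z)=(|z|^2-\phi(z))/2$. ∎

A rule may evaluate $f$ away from the affine hull of the sample. A random embedding in a much larger space makes such evaluations useless.

**Theorem 3.** *For every $n\ge2$, we have $\lim_{d\to\infty}\Gamma^+(n,d)=1/(n-1)$.*

*Proof.* Fix $\varepsilon$, $N$ and $b_0$ as in Proposition 1, and let $d\ge N$. Implied constants in this proof may depend on $n,\varepsilon,N,b_0$, but not on $d$, $M$ or the rule.

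Let $U:H-u\to\mathbb R^d$ be a uniformly random linear isometry, and let $a\sim\mathcal N(0,M^2I)$ be independent of it. Let $P$ be uniform on the points $a+U(e_i-u)$. It has mean $a$ and variance $1-1/N$. Define
$$B(y)=b_0\big(u+U^\top(y-a)\big),\qquad b(y)=\frac{\chi(|y-a|/R)\,B(y)}{1+\varepsilon}.$$
Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and vanishes beyond $1$. We have $\nabla^2B\preceq I$, and derivatives of the cutoff contribute $O(1/R)$ to the Hessian. We can therefore fix $R$, independently of $d$, so that $\nabla^2b\preceq I$.

Write the sample as $x_j=a+U(e_{i_j}-u)$. Consider the modified joint law in which $x_1\sim\mathcal N(0,M^2I)$ is independent of $U$ and the indices, and $a=x_1-U(e_{i_1}-u)$. It differs from the original law by a Gaussian shift of length at most $1$, and hence by at most $1/M$ in total variation. Lemma 1 gives $|T_b(x)|=O(1)$, so the modification changes $\mathbb ET_b(x)$ by $O(1/M)$.

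Work under the modified law. Let $W$ be the span of the vectors $e_{i_j}-e_{i_1}$, and let $\Pi$ project $H-u$ onto $W^\perp$. Let $\mathcal G$ be generated by $x_1$, the indices and $U|_W$. It determines the sample. Given $\mathcal G$, the map $U$ sends each unit vector of $W^\perp$ to a uniform unit vector of $(UW)^\perp$. Thus, for every $h\in\mathbb R^d$,
$$\mathbb E\big[\,|\Pi U^\top h|^2\mid\mathcal G\,\big]\le\frac N{d-n}|h|^2.\tag{7}$$

Now $B(y)=b_0(e_{i_1}+U^\top(y-x_1))$, and $b_0$ vanishes on $e_{i_1}+W\subset\Sigma$. So do its derivatives in directions from $W$. Since $b_0\in C_c^\infty$, for unit $h$ and $k=0,1,2$ we obtain
$$|\partial_h^kB(y)|=O\big(|\Pi U^\top(y-x_1)|+|\Pi U^\top h|\big).$$
By the product rule, the same holds for $b$, which vanishes when $|y-x_1|>R+1$. Hence (7) gives (4) with $\eta=O((d-n)^{-1/2})$.

Since $\operatorname{diam}(x)^2\le2$, Lemmas 1 and 2 yield, as $M\to\infty$,
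$$\gamma\ge\frac{1-\varepsilon}{(1+\varepsilon)(n-1)}-O\big((d-n)^{-1/2}\big).$$
Let $d\to\infty$, then $\varepsilon\to0$, and compare with (3). ∎

Every sequence of sample sizes has a subsequence that is constant or tends to infinity. Theorem 3 and Remark 1 therefore prove Theorem 1(a).

### 3.4 Reducing the Variational Gap in Low Dimension

The role of $\overline X_n$ in (1) is to keep the mean of $X$ and reduce its variance. An additive bound does not require us to sample from such a replacement. It suffices to have an unbiased estimate of its law, and that estimate may be a signed measure.

We say that a measure depending on the law of $X$ has *degree at most $k$* if it equals $\mathbb E\,\kappa(X_1,\dots,X_k;\cdot)$. Here $\kappa$ is a kernel of signed measures with uniformly bounded total variation, and it does not depend on the law of $X$.

**Theorem 4.** *For all $n,d\ge1$ there is a probability law of degree at most $n$ such that, for every $X$, a vector $\widehat X_n$ with this law satisfies*
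$$\mathbb E\widehat X_n=\mathbb EX,\qquad\operatorname{Var}\widehat X_n\le C\frac d{n^2}\operatorname{Var}X.$$
*Its kernel satisfies $\int|y|^2\,|\kappa_n|(x;dy)\le C_{n,d}\max_i|x_i|^2$.*

The proof is in the Appendix.

**Corollary 1.** *We have $\Gamma^\pm(n,d)\le Cd/n^2$.*

*Proof.* Take the symmetrizations of
$$T_f^-=\int f(y)\,\kappa_n(x_1,\dots,x_n;dy),$$
$$T_f^+=\int\big(f(y)+\langle\nabla f(y),x_n-y\rangle\big)\,\kappa_{n-1}(x_1,\dots,x_{n-1};dy).$$
They are linear in $f$, and they are integrable by the last assertion of Theorem 4. Their expectations are the ends of (1) with $\widehat X$ in place of $\overline X$. So the gaps are nonnegative, and they are at most $\frac12L(f)\operatorname{Var}\widehat X_n$ and $\frac12L(f)\operatorname{Var}\widehat X_{n-1}$, respectively. ∎

### 3.5 Quality of the Reduced Bounds

The next result completes Theorem 1(b). It does not assume linearity, since the statistic is chosen after $f$.

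**Theorem 5.** *Let $k=\min\{n,d\}$. There is a concave $f$ with $L(f)\le1$ such that every additive $n$-sample upper or lower bound on $f(\mathbb EX)$ has gap at least $k/(2304n^2)$ for some $X$ with $|X|=1$.*

*Proof.* For $\mu\in[-1/k,1/k]^k\subset\mathbb R^d$, let $X=\pm e_i$ with probability $(1/k\pm\mu_i)/2$, for $i\le k$. Then $\mathbb EX=\mu$, and the expectation of any statistic is a polynomial $p(\mu)$ of degree at most $n$. These polynomials form a space of dimension $\binom{n+k}k\le(2en/k)^k$.

Let $\{\mu^j\}$ be a maximal $\delta$-separated subset of the cube, where $\delta=\sqrt k/(12n)$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so the number of points is at least
$$\Big(\frac2{\delta\sqrt{2\pi ek}}\Big)^k>\Big(\frac{2en}k\Big)^k.$$
Hence there are coefficients with $\sum_j|\alpha_j|=2$ and $\sum_j\alpha_jp(\mu^j)=0$ for all such $p$. In particular, $\sum_j\alpha_j=0$.

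Let $\beta(t)=\delta^2/16-t^2/2$ for $t\le\delta/4$, and $\beta(t)=\frac12(\delta/2-t)_+^2$ otherwise. Set
$$f(y)=-\frac14|y|^2+\frac12\sum_j\operatorname{sgn}(\alpha_j)\,\beta(|y-\mu^j|).$$
The bumps have $1$-Lipschitz gradients, and their supports have disjoint interiors. Thus $f$ is concave and $L(f)\le1$. Since $n\ge2$, the coefficients annihilate the quadratic term, so
$$\sum_j\alpha_j\big(f(\mu^j)-p(\mu^j)\big)=\delta^2/16.$$
If the bound has gap at most $G$, then $f-p$ takes values in an interval of length $G$, and the left side is at most $G$. Therefore $G\ge\delta^2/16=k/(2304n^2)$. ∎

## 4 CASE STUDIES

**Training and leave-one-out loss.** Consider the loss $\frac12|w|^2+r(w)-\langle w,X\rangle$, where $r$ is a proper closed convex function. Its smallest expected value over $w$ is $f(\mathbb EX)$ for a concave $f$ with $L(f)\le1$. By convex duality, every such $f$ arises in this way. The lower end of (1) is then the expected training loss of the empirical minimizer, and the upper end is its expected leave-one-out loss. Theorem 1 says that these two quantities form the optimal linear bracket when $d\gg n$, and lose a factor of order $n/d$ when $d\ll n$.

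**The middle of the interval.** Struski et al. recommend the midpoint of their interval for concentrated or log-normal variables. Our example gives a minimax reason for this choice.

Let $X$ be uniform on $e_1,\dots,e_N$, and take $b_0$ from Proposition 1. Let $b_-$ be the function (5) with sign $-$, center $u$ and $r^2=1/n-1/N$. On $H$, the concave functions $Q-b_-$, $Q$ and $Q+b_0$ agree on the affine hull of every sample. Hence (1) is the same interval for all three. As $\varepsilon\to0$ and $N\to\infty$, the values of $Q-b_-$ and $Q+b_0$ at $\mathbb EX$ approach its two ends.

A method that reads $f$ only on the affine hull of the sample cannot distinguish these functions, even if it is nonlinear or randomized. In the limit, such a method can shorten neither end of the interval. Its worst-case bias as a point estimate is at least half the length, which the midpoint attains.

## 5 CONCLUSION

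The interval of Struski et al. is exactly optimal among linear rules in the limit $d/n\to\infty$. Even the one sample spent on the tangent term cannot be saved. For $d\le n$, the best possible improvement is a factor of order $n/d$.

**Limitation.** We do not determine the leading constant when $d/n$ stays bounded. Our lower bounds concern the whole class of smooth concave functions, and do not exclude better bounds for a particular function such as the logarithm. Theorem 4 controls expectations only. Its signed statistics may have very large variance, and Remark 1 shows that any improvement is badly conditioned in high dimension.

**Societal Impact.** The results are mathematical and involve no data or deployed systems.

## APPENDIX: MISSING PROOFS

### A.1 Smooth Convex Extension

The gluing step below is standard; see Ghomi (2002).

**Lemma 3.** *Let $\psi\in C^\infty(H)$ equal $|z|^2$ on $\Sigma$ and outside a compact set. Suppose that $\nabla^2\psi\succ0$ on $\Sigma$, and that its tangent planes satisfy $\ell_y(z)<\psi(z)$ for distinct $y,z\in\Sigma$. Then for every $\eta>0$ there is a smooth convex $\phi$, equal to $|z|^2$ on $\Sigma$ and outside a compact set, with $\phi(u)\le\sup_{y\in\Sigma}\ell_y(u)+\eta$.*

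*Proof.* For $y$ outside the support of $\psi-|\cdot|^2$, we have $\ell_y(z)=|z|^2-|z-y|^2$. For $y$ in that support, $\ell_y(z)=O(1+|z|)$ uniformly. Hence, for large $R$, we have $\ell_y(z)<\psi(z)$ whenever $|z|\ge R$ and $y\ne z$. Enlarging $R$ if needed, the hypotheses hold on $F=\Sigma\cup\{|z|\ge R\}$, with the same supremum of $\ell_y(u)$.

Both strict inequalities persist on the closed $\delta$-neighborhood $F_\delta$ for small $\delta$. For the Hessian this follows from compactness. For the tangent planes, suppose there are violating pairs $y\ne z$ with $\delta\to0$. They stay bounded by the previous paragraph, so a subsequence converges to a pair in $F$. The two limits must coincide, which contradicts positive definiteness of the Hessian there.

Thus $\phi_0=\sup_{y\in F_\delta}\ell_y$ is finite and convex, and it equals $\psi$ on $F_\delta$. For small $\delta$, we also have $\phi_0(u)\le\sup_{y\in\Sigma}\ell_y(u)+\eta/2$.

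Take a smooth $\chi$ that equals $1$ near $F$ and is supported in the interior of $F_\delta$. Put $\phi=\chi\psi+(1-\chi)\phi_\tau$, where $\phi_\tau$ is a mollification of $\phi_0$ at scale $\tau$. On the compact set $\operatorname{supp}\chi\cap\operatorname{supp}(1-\chi)$, we have $\phi\to\psi$ in $C^2$ as $\tau\to0$. Elsewhere, $\phi$ locally equals either $\phi_\tau$ or $\psi|_{F_\delta}$. So $\phi$ is convex for small $\tau$, and $\phi(u)\to\phi_0(u)$. ∎

### A.2 Proof of Theorem 4

**Degrees.** A number has degree at most $k$ if it is the expectation of a bounded function of $k$ samples. Sums and images under fixed maps do not increase degree. Degrees add under products and successive conditional draws, because we may use disjoint blocks of samples. Earlier draws enter later kernels as parameters, and all bounds on total variation below are uniform in them.

**Jackson kernels.** For an integer $m\ge1$, define the polynomial $J_m$ of degree $6(m-1)$ by
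$$J_m(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^{12}.$$
On $[0,1]$ we have $0\le J_m(v)\le\min\{1,(m^2v)^{-6}\}$, and $J_m(v)\ge(2/\pi)^{12}$ for $v\le m^{-2}$.

Let $\Theta_m$ have density proportional to $J_m(\sin^2\theta)$ on $[-\pi/2,\pi/2]$. Let $V_m$ have density proportional to $vJ_m(v)$ on $[0,1]$. The bounds on $J_m$ give
$$\mathbb E(1+m|\Theta_m|)^4\le C,\qquad\mathbb E\frac{(1+m^2V_m)^4}{m^2V_m}\le C.\tag{8}$$

**Lemma 4.** *Let $m,A\ge1$ be integers and let $Z$ be a random vector with $|Z|\le1$. Put $\nu=m^2\mathbb EZ$ and $\rho=1+m^2\mathbb E|Z|^2$. There is a nonnegative measure $K$ on $\mathbb R^d$, of degree at most $12Am$ in the law of $Z$, such that*
$$1-\frac{C\rho}A\le K(\mathbb R^d)\le1,\qquad\Big|\int(w-\nu)\,dK\Big|\le C\rho,\qquad\int|w-\nu|^2\,dK\le C(d+\rho^2).$$
*The total variation measures of its kernel have second moments bounded in terms of $m,A,d$ only.*

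*Proof.* For $\xi\in\mathbb R^d$ and complex $z$ with $|z|<1$, put
$$y=m\langle\xi,Z\rangle,\qquad\zeta=\frac{1+iy}{1-iy},\qquad h=\frac{1-z\zeta}{1+z\zeta},\qquad S(z,\xi)=\exp(-m\,\mathbb E_Zh).$$
Since $|\zeta|=1$, we have $\operatorname{Re}h>0$ and $|S|\le1$. The expansion
$$S=e^{-m}\exp\Big(-2m\sum_{j\ge1}(-z)^j\,\mathbb E\zeta^j\Big)$$
shows that the coefficient of $z^k$ in $S$ has degree at most $k$.

Let $q(\xi)$ be the average of $S(z,\xi)$ over $z=(1-\frac1{Am})e^{2i\Theta_{Am}}$. The density of $\Theta_{Am}$ is a trigonometric polynomial of order less than $6Am$ in $2\theta$, so higher coefficients of $S$ do not contribute. Thus $q$ has degree at most $6Am$, and $|q|\le1$.

We next compare $q$ with $e^{i\langle\xi,\nu\rangle}$. Put $\tau=Am|1-z|$. Then $1\le\tau\le1+2Am|\Theta_{Am}|$, so $\mathbb E\tau^3\le C$. A direct computation gives
$$h+iy=\frac{(1-z)(1+y^2)}D,\qquad D=(1-iy)(1+z\zeta)=2-(1-z)(1+iy).$$
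The first expression for $D$ shows that $|1-z|\sqrt{1+y^2}\le\tau|D|$. The second then gives $2\le(1+\tau)|D|$, so $|D|\ge1/\tau$. Using also $\partial_yD=-i(1-z)$, we get
$$|h+iy|\le\frac{\tau^2(1+y^2)}{Am},\qquad|\partial_y(h+iy)|\le\frac{3\tau^3\sqrt{1+y^2}}{Am}.$$

The exponential is $1$-Lipschitz on the closed left half-plane, and
$$\nabla_\xi S-i\nu S=-m^2S\,\mathbb E_Z[Z\,\partial_y(h+iy)].$$
Applying Cauchy–Schwarz and averaging over $z$ gives
$$|q-e^{i\langle\xi,\nu\rangle}|\le\frac{C(1+\mathbb Ey^2)}A,\qquad|\nabla q-i\nu q|^2\le C\rho\,(1+\mathbb Ey^2).\tag{9}$$

Let $g>0$ be such that $g^2$ is the standard Gaussian density on $\mathbb R^d$. Then $\int|\nabla g|^2=d/4$ and $\int g^2(1+\mathbb Ey^2)\,d\xi=\rho$. Using the unitary Fourier transform, define $K(dw)=|\widehat{gq}(w)|^2dw$. Plancherel's theorem gives
$$K(\mathbb R^d)=\int g^2|q|^2,\qquad\int(w-\nu)\,dK=\operatorname{Im}\int g^2\,\bar q\,(\nabla q-i\nu q),$$
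$$\int|w-\nu|^2\,dK=\int\big|q\nabla g+g(\nabla q-i\nu q)\big|^2.$$
The three estimates now follow from (9).

Finally, $q=\mathbb E\tilde q$, where $\tilde q$ is a fixed polynomial in $6Am$ independent copies of $\zeta$. Because $|Z|\le1$, both $\tilde q$ and $\nabla_\xi\tilde q$ are uniformly bounded. So $g\tilde q$ is uniformly bounded in the Sobolev space $H^1$. With $\tilde q'$ built from a second block of samples, $K$ has the kernel
$$\operatorname{Re}\Big[\widehat{g\tilde q}(w)\,\overline{\widehat{g\tilde q'}(w)}\Big]\,dw.$$
Cauchy–Schwarz bounds its total variation and its absolute second moment. ∎

Fix $m$ and write $\mu=\mathbb EX$. We build one stage of the construction in three steps and then iterate it.

**Step 1: center and scale.** Draw an independent copy $c$ of $X$ and condition on it. Put $s^2=\mathbb E_X|X-c|^2$, whose mean over $c$ is $2\operatorname{Var}X$. For $r\ge0$, with the convention $0/0=0$, let
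$$Z_r=\frac{X-c}{\max\{r,|X-c|\}},\qquad v(r)=\mathbb E_X|Z_r|^2.$$
The function $v$ is continuous and nonincreasing, and $r^2v(r)\le s^2$. Draw $V_m$ and set $t=\min\{r\ge0:v(r)\le V_m\}$. Then $v(t)\le V_m$ and $t^2\le s^2/V_m$. Only $c$ and $t$ enter the later draws.

The law of $t$ has degree at most $6m$. Indeed, $\Pr(t>r)=\Phi(v(r))$, where $\Phi(v)=\sum_{j=2}^{6m}\phi_jv^j$ is the distribution function of $V_m$. The power $v(r)^j$ is the tail function of $\min_{i\le j}|X_i-c|G_i$, for independent $G_i\ge1$ with $\Pr(G_i>x)=x^{-2}$. Since $\sum_j\phi_j=1$, the law of $t$ is the corresponding signed combination of these laws. Since $j\ge2$, its kernel has absolute second moment at most $C_m\max_i|x_i-c|^2$.

Write $Z=Z_t$, $v=v(t)$, $\rho=1+m^2v$ and $R=X-c-tZ$. If $R\ne0$, then $|Z|=1$. Given $(c,t)$, we therefore have
$$\Pr(R\ne0)\le v,\qquad\mathbb E|R|^2\le s^2,\qquad|\mathbb ER|^2\le s^2v.$$
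Define
$$B=\frac{\rho^2s^2}{m^2}+\frac{d\rho^4t^2}{m^4}\le\frac{2ds^2}{m^2}\cdot\frac{(1+m^2V_m)^4}{m^2V_m}.$$
Averaging over $(c,t)$ and using (8), we obtain
$$\mathbb E\rho\le C,\qquad\mathbb EB\le Cd\operatorname{Var}X/m^2.\tag{10}$$

**Step 2: an estimate that may fail.** Apply Lemma 4 to $Z$. Put $a=K(\mathbb R^d)$ and $\eta=\int(w-\nu)\,dK$. Draw $w$ from $K$, declaring failure with the remaining probability $1-a$. By (10), we can fix an absolute constant $A$ so that the unconditional probability of failure is at most $1/8$.

On success, put $Y=c+tw/m^2$. Then $Y-\mu=t(w-\nu)/m^2-\mathbb ER$. Given $(c,t)$, it follows that
$$\mathbb E\big[(Y-\mu)\mathbf 1_{\rm success}\big]=e:=\frac{t\eta}{m^2}-a\,\mathbb ER,\qquad\mathbb E\big[|Y-\mu|^2\mathbf 1_{\rm success}\big]\le CB.\tag{11}$$

**Step 3: cancelling the bias.** Continue to condition on $(c,t)$. Let $M$ be the sum of two nonnegative measures:

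- $am^2$ times the law of $R/m^2$, restricted to $\mathbb R^d\setminus\{0\}$;
- the image of $\frac12(1-\langle\eta,w\rangle)^2g^2(w)\,dw$ under $w\mapsto tw/m^2$.

Both $a$ and $\eta$ have degree $O(m)$, and hence so does $M$. Gaussian moments and $|\eta|\le C\rho$ give
$$M(\mathbb R^d)\le C\rho^2,\qquad\int y\,dM=-e,\qquad\int|y|^2\,dM\le\frac{s^2}{m^2}+\frac{Cd\rho^2t^2}{m^4}.$$

We normalize $M$ by a random dilation. Write $v=\sin^2\theta$ and put
$$\Lambda=A'\big(1+m^2\sin^2(\theta+\Theta_m)\big)^2.$$
The expression in parentheses is within a factor $2(1+m^2\Theta_m^2)$ of $\rho$. So (8) gives $\mathbb E\Lambda\le CA'\rho^2$ and $\mathbb E\Lambda^{-1}\le C/(A'\rho^2)$. Fix an absolute constant $A'$ such that $M(\mathbb R^d)\,\mathbb E\Lambda^{-1}\le1$.

The law of $\Lambda$ has degree at most $6m$. Indeed, the density of $\theta+\Theta_m$ modulo $\pi$ is a trigonometric polynomial of order less than $6m$ in $2\theta$. Averaging it over $\pm\theta$ does not change the law of $\Lambda$, and makes it a polynomial in $v$.

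Let $\Delta$ have the law $\mathbb E_\Lambda[\Lambda^{-1}M(\cdot/\Lambda)]$, with the remaining mass placed at $0$. This probability law has degree $O(m)$, and
$$\mathbb E\Delta=-e,\qquad\mathbb E|\Delta|^2=\mathbb E\Lambda\int|y|^2\,dM\le CB.\tag{12}$$
Draw $\Delta$ independently of Step 2, given $(c,t)$.

**Step 4: iteration.** Let $Y_0$ be a copy of $X$. For $j\ge1$, perform Steps 1–3 with $m=2^j$, independently of $Y_{j-1}$. Set
$$Y_j=\Delta+Y\ \text{ on success},\qquad Y_j=\Delta+Y_{j-1}\ \text{ on failure}.$$
Then
$$Y_j-\mu=W+(Y_{j-1}-\mu)\mathbf 1_{\rm failure},\qquad W=\Delta+(Y-\mu)\mathbf 1_{\rm success}.$$
By (10)–(12), we have $\mathbb EW=0$ and $\mathbb E|W|^2\le C_1d\,4^{-j}\operatorname{Var}X$ for an absolute constant $C_1\ge1$. Induction and independence give $\mathbb EY_j=\mu$ and
$$\operatorname{Var}Y_j\le C_1d\,4^{-j}\operatorname{Var}X+\tfrac18\operatorname{Var}Y_{j-1}\le2C_1d\,4^{-j}\operatorname{Var}X.$$

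The law of $Y_j$ has degree at most $C_22^j$ for an absolute constant $C_2$. Take $\widehat X_n=Y_j$ for the largest $j$ with $C_22^j\le n$, or $\widehat X_n=Y_0$ if there is no such $j$. In both cases the degree is at most $n$ and $2^j\ge n/(2C_2)$, which proves the variance bound.

It remains to check the growth of the kernel. The output is a finite sum of terms of the forms $x_i$, $tw/m^2$, $\Lambda R/m^2$ and $\Lambda tw/m^2$. Here $\Lambda$ is bounded and $|R|\le2\max_i|x_i|$. Under the total variation measures, $w$ has a second moment bounded uniformly in the earlier draws, and $t$ has second moment at most $C_m\max_i|x_i|^2$. This gives the last assertion of Theorem 4. ∎
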